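# Rank Truncation Can Trap Simba at a Saddle Point: A Sharp Threshold under Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Simba (Tsipinakis and Parpas, 2023) is a preconditioned stochastic gradient method designed to leave saddle points quickly. On a $q\times d$ parameter it samples $n_\ell$ rows of the momentum and preconditions them using the $r$ leading eigenpairs of their outer product. Its convergence theory assumes exact gradients, and its behaviour at saddles is supported by experiments. We determine for which $r$ these two properties extend to additive Gaussian noise, for small step sizes, fixed momentum and exactly computed eigenpairs.

If $r\le\min(n_\ell,d)-2$, neither does. We construct a nondegenerate quadratic saddle and a noise covariance, which may have full rank, such that from every nearby start Simba with step size $t$ needs $\exp(\Omega(1/t))$ iterations to escape, with high probability. It also stalls on a strongly convex quadratic, from an open set of starts, at an error of sharp order in the noise level and the momentum.

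If $r\ge\min(n_\ell,d)-1$, both properties hold with high probability for every covariance. Simba then leaves every nondegenerate quadratic saddle in $O(1/t)$ iterations from almost every start, and it converges on smooth strongly convex functions under suitably decreasing steps. Changing one scalar in the preconditioner gives these two guarantees for every $r$.

## 1 Introduction

We consider the stochastic optimization problem

$$
\min_{X\in\mathbb R^{q\times d}} f(X):=\mathbb E\big[f(X)+\langle \xi,X\rangle\big],\qquad \xi\sim\mathcal N(0,\Sigma). \tag{1}
$$

Here $X$ stands for one layer of a network, and each sample gives the gradient $\nabla f(X)+\xi$. This is the usual Gaussian model of mini-batch noise. Tsipinakis and Parpas [1] proposed Simba (Algorithm 1) for training such layers. Their work leaves two questions.

**Question I: Can fast evasion of saddle points be proved?** In the experiments of [1], Simba leaves saddles and plateaus on which diagonal methods stall. One would like a bound on the escape time, at least for a single quadratic saddle. Gaussian noise appears to be the favourable case, since it is what frees stochastic gradient descent (SGD) from such points.

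**Question II: Does the convergence theorem survive gradient noise?** Theorems 3.4 and 3.5 of [1] give a linear rate on strongly convex functions, with exact gradients and no momentum. Their proofs use only upper and lower bounds on the preconditioner, so the truncation rank plays no role. With noise and decreasing steps, one would still expect convergence to the minimizer.

---

**Algorithm 1: Simba on a matrix parameter.** Inputs: rank $r\ge0$, coarse dimension $1\le n_\ell\le q$, momentum $\beta\in[0,1)$, eigenvalue floor $m>0$, steps $t_k$ and a point $X_0$. Set $G_{-1}=0$. For $k=0,1,\dots$:

1. Set $G_k=\beta G_{k-1}+\nabla f(X_k)+\xi_k$.
2. Let $R_k\in\mathbb R^{n_\ell\times q}$ select $n_\ell$ rows uniformly without replacement.
3. Form $Q_k=(R_kG_k)(R_kG_k)^T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros.
4. Obtain $\tilde Q_k$ by raising every eigenvalue below $\max(\lambda_{r+1},m)$ to that value.
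5. Set $X_{k+1}=X_k-t_kR_k^T\tilde Q_k^{-1/2}R_kG_k$.

---

This is the matrix form described in [1, Section 2.2], with the truncated SVD computed exactly. We show that both questions have a negative answer whenever the truncation can alter the update, that is, whenever $r\le\min(n_\ell,d)-2$. The cause is that $\lambda_{r+1}$ is computed from the noisy matrix that it then rescales. This dependence can reverse the mean motion of the method.

### 1.1 Related Work

Stochastic approximation avoids unstable equilibria of its mean dynamics when the noise excites them [2]. Gradient descent can need exponential time to pass a chain of saddles, but perturbations remove this obstacle [3]. Escape or avoidance results also exist for normalized gradient flow [4], for adaptive methods with an accurately estimated preconditioner [5], and for Muon and smoothed spectral gradient flow [6, 7]. In the other direction, Ziyin et al. [8] show that SGD can converge to a local maximum, using noise that vanishes there. Our example has a single saddle and additive noise, and the escape time grows exponentially as the step size decreases.

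Adam and clipped SGD are known to be biased under skewed noise [9, 10]. Under symmetric noise, sign, clipping and normalization maps give convergent methods [11]. The closest characterization is that of Dereich et al. [12]: on a class of quadratics with two-point data, Adam converges exactly when the data are symmetric. For truncated Simba, even Gaussian noise is not enough. The symmetrization in our positive theorem is the standard one used in [11], and our averaging lemma is a version of the ODE method [13].

Spectral clipping with a fixed threshold is analysed in [14], and the mean response of full orthogonalization to Gaussian noise is studied in [15]. Reductions to diagonal matrices were used to construct counterexamples for Muon in [16, 17], and we use this device too. Those examples rely on a constant step size or on a nonsmooth objective. Ours are quadratic and allow vanishing steps.

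### 1.2 Contributions

All results concern Algorithm 1 with Gaussian noise, and they hold with high probability for small steps.

Our main result is an exponential lower bound on the escape time (Theorem 3.6). It holds for every shape with $r\le\min(n_\ell,d)-2$ and every momentum parameter, for a constructed noise that is large compared with $\sqrt m$. The bound persists when the starting point and the covariance are perturbed. For the unperturbed covariance, the escape time is $\exp(\Theta(1/t))$, and decreasing steps make Simba converge to the saddle.

Reversing two signs in the Hessian gives a strongly convex quadratic on which the error stays at least of order $(1-\beta)\sigma^2$, where $\sigma$ is the noise amplitude. A general upper bound matches this order for fixed shape and curvature (Theorem 3.7).

Finally, the threshold on $r$ is exact, and replacing $\lambda_{r+1}$ by a tail average removes both failures (Theorem 3.8). Section 4 gives an explicit example with condition number $5$ at the default rank, momentum, floor and sampling fraction of [1].

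## 2 Description of the Algorithm and the Examples

We first write the update as a clipping operation. We then define the examples and the modified method.

### 2.1 Background Knowledge: Spectral Clipping

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $s_i(Y)$ for the singular values, padded with zeros. Put

$$
p=n_\ell/q,\qquad n_*=\min(n_\ell,d),\qquad B=\sqrt{n_*}.
$$

Let $\operatorname{clip}$ be the Euclidean projection onto the unit ball of $\|\cdot\|_2$. It replaces each $s_i$ by $\min(s_i,1)$. For $Y\in\mathbb R^{n_\ell\times d}$ and $\eta>0$ define

$$
D_\eta(Y)=\operatorname{clip}(Y/\tau),\qquad \tau=\max(s_{r+1}(Y),\eta). \tag{2}
$$

The SVD shows that step 5 of Algorithm 1 is $X_{k+1}=X_k-t_kR_k^TD_{\sqrt m}(R_kG_k)$. It also shows that $D_\eta$ is odd, that $D_\eta(Y)=YT$ for some positive definite $T$, and that

$$
\|D_\eta(Y)\|\le B,\qquad \langle Y,D_\eta(Y)\rangle\ge\|Y\|_2-\eta . \tag{3}
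$$

The map $D_\eta$ is $(1+B)/\eta$-Lipschitz. Indeed, $\operatorname{clip}$ and $\tau$ are $1$-Lipschitz, and $\tau\mapsto\min(s/\tau,1)$ is $1/\eta$-Lipschitz on $[\eta,\infty)$.

If $X$ is frozen, the law of $G_k$ tends to that of $\nabla f(X)/(1-\beta)+N$, where $N\sim\mathcal N(0,\Sigma/(1-\beta^2))$. We therefore define the *mean field* $F$ by

$$
\bar\Phi(v)=\mathbb E\,R^TD_{\sqrt m}(R(v+N)),\qquad F(X)=-\bar\Phi\Big(\frac{\nabla f(X)}{1-\beta}\Big). \tag{4}
$$

Since $D_{\sqrt m}$ is Lipschitz, $F$ depends continuously on $\Sigma$, uniformly in $X$. For a differentiable function $W$ we write $\dot W=\langle\nabla W,F\rangle$.

### 2.2 The Examples

Suppose that $r\le n_*-2$. Choose disjoint sets $\mathcal A,\mathcal B\subset\{1,\dots,\min(q,d)\}$ of sizes $n_A\ge r+1$ and $n_B\ge1$. Let $\theta$ be the probability that $R$ samples at least $r+1$ rows of $\mathcal A$, given that it samples a fixed row of $\mathcal B$. Since $n_\ell\ge r+2$, we have $\theta>0$.

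Let $\mathcal D$ be the space of matrices supported on the positions $(i,i)$ with $i\in\mathcal A\cup\mathcal B$. Write $\operatorname{dg}(a,b)$ for the element of $\mathcal D$ with entries $a$ on $\mathcal A$ and $b$ on $\mathcal B$. These elements form a plane $\mathcal P$. The orthogonal projections onto these spaces are $\Pi_{\mathcal D}$ and $\Pi_{\mathcal P}$. Put

$$
U=\operatorname{dg}(1,\tfrac12),\qquad V=\operatorname{dg}(1,\tfrac14),
$$

and fix $\mu>0$ such that

$$
\kappa:=\frac{n_B}{16n_A+n_B}-\mu>0 .
$$

**Definition 2.1.** The two objectives are

$$
f_\pm(X)=\pm\Big(\frac{\langle V,X\rangle^2}{2\|V\|^2}+\frac\mu2\|\Pi_{\mathcal P}X\|^2\Big)+\frac\mu2\|X-\Pi_{\mathcal P}X\|^2 .
$$

The noise is $\xi_k=\sigma\zeta_kU$, with independent standard normal $\zeta_k$. Its covariance is denoted by $\Sigma_0$.

The function $f_+$ is $\mu$-strongly convex with minimum $f_+(0)=0$. The origin is a nondegenerate saddle of $f_-$. Its Hessian has eigenvalues $-1-\mu$ and $-\mu$ on $\mathcal P$, and eigenvalue $\mu$ on $\mathcal P^\perp$.

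The idea is that the entries in $\mathcal A$ set the threshold $\tau$. When the noise agrees with the gradient, $\tau$ rises and damps the entries in $\mathcal B$. When the noise opposes the gradient, $\tau$ falls and amplifies them. These entries carry the same noise, so they acquire a bias against the gradient.

Let $Z\sim\mathcal N(0,1)$, and put

$$
\omega=\sigma\sqrt{\frac{1-\beta}{1+\beta}},\qquad \eta=\frac{\sqrt{m(1-\beta^2)}}{\sigma}.
$$

Because $D_{c\eta}(cY)=D_\eta(Y)$ for $c>0$, the mean field for $\Sigma_0$ is

$$
F(X)=-\Psi(\nabla f(X)/\omega),\qquad \Psi(v)=\mathbb E\,R^TD_\eta(R(v+ZU)). \tag{5}
$$

### 2.3 A Modified Threshold

*Modified Simba* is Algorithm 1 with $\lambda_{r+1}$ in step 4 replaced by

$$
\bar\lambda=\min_{0\le j\le r}\frac{\operatorname{tr}Q_k-\lambda_1-\dots-\lambda_j}{r+1-j}. \tag{6}
$$

Since $\bar\lambda\ge\lambda_{r+1}$, it needs only $r$ eigenpairs and the trace. Tail averages of this form are familiar from the $k$-support norm [18].

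## 3 Convergence Analysis

We first relate the iterates to the mean field. We then analyse the mean field of the examples and prove the three theorems.

**Assumption 3.1.** The gradient of $f$ is Lipschitz. The $\xi_k\sim\mathcal N(0,\Sigma)$ and the $R_k$ are mutually independent. The steps are deterministic, with $1\ge t_0\ge t_1\ge\dots>0$ and $\sum t_k=\infty$.

This assumption holds throughout. A schedule is *vanishing* if $t_k\log k\to0$. Failure probabilities will have the form

$$
\varepsilon_n=C\sum_{k=0}^n e^{-c/t_k},\qquad n\le\infty,
$$

where $C,c>0$ may depend on all data except the schedule and $n$. For $t_k=t/(k+1)^a$ with $0<a\le1$, the schedule is vanishing and $\varepsilon_\infty\to0$ as $t\to0$.

A *trap* is a compact set $\mathcal T=\{X:\phi_i(X)\le0\text{ for all }i\}$, given by finitely many functions with Lipschitz gradients, such that $\dot\phi_i<0$ on $\mathcal T\cap\{\phi_i=0\}$. By compactness, a trap remains a trap under small changes of $\Sigma$.

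**Lemma 3.2.** *The following hold for Simba. They also hold if $D_{\sqrt m}$ is replaced by any bounded Lipschitz map.*

*(a) Let $x(\cdot)$ solve $\dot x=F(x)$ with $x(0)=X_0$, and let $T,\epsilon>0$. For constant steps $t$, we have $\|X_{\lceil T/t\rceil}-x(T)\|\le\epsilon$ with probability at least $1-Ce^{-c/t}$.*

*(b) Let $\mathcal T$ be a trap, $X_0\in\mathcal T$ and $\epsilon>0$. With probability at least $1-\varepsilon_n$, we have $\operatorname{dist}(X_k,\mathcal T)\le\epsilon$ for all $k\le n$.*

*(c) For a vanishing schedule, the following holds almost surely. If $(X_k)$ is bounded, with set of limit points $\Omega$, then every $W$ with Lipschitz gradient has a maximizer over $\Omega$ at which $\dot W\ge0$.*

The proof is in Appendix A. The next three lemmas concern the examples of Section 2.2 with covariance $\Sigma_0$. Put

$$
h_\eta(a)=\frac{a}{\max(|a|,\eta)},\qquad \bar h_\eta(u)=\mathbb E\,h_\eta(Z+u),\qquad c_0=\sqrt{2/\pi}.
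$$

The function $\bar h_\eta$ is odd. Its derivative $\mathbb P(|Z+u|<\eta)/\eta$ lies in $(0,c_0]$ and tends to $c_0$ as $(u,\eta)\to0$.

**Lemma 3.3.** *Let $v=\operatorname{dg}(v_1,v_2)$ and $w=v_2-v_1/2$. Then $\Psi(v)=p\operatorname{dg}(\psi_1,\psi_2)$, where*

$$
|\psi_1-\bar h_\eta(v_1)|\le c_0|w|,\qquad
\psi_2=\tfrac\theta2\bar h_\eta(v_1)+(1-\theta)\bar h_{2\eta}(2v_2)+\theta\Lambda w,
$$

*for some number*

$$
\Lambda\ge c_0e^{-v_1^2/2}\log\frac1{\max(2|w|,\eta)} .
$$

*Proof.* First let $Y\in\mathcal D$ have diagonal entries $y_i$, with $y_i=0$ outside $\mathcal A\cup\mathcal B$. For a set $I$ of rows, let $\tau_I$ be the larger of $\eta$ and the $(r+1)$-th largest of the $|y_j|$, $j\in I$, padded with zeros. If $R$ samples $I$, then $\Phi=R^TD_\eta(RY)$ lies in $\mathcal D$. Its unsampled entries vanish, and its sampled entries are

$$
\Phi_{ii}=h_{\tau_I}(y_i)=h_{\tau_{I\setminus\{i\}}}(y_i). \tag{7}
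$$

The second equality follows from $\tau_{I\setminus\{i\}}\le\tau_I\le\max(|y_i|,\tau_{I\setminus\{i\}})$.

Now take $Y=v+ZU=\operatorname{dg}(a,b)$, so that $a=Z+v_1$ and $b=a/2+w$. Put $M=\max(|a|,|b|,\eta)$. A sampled entry of $\mathcal B$ gives $b/M$ if at least $r+1$ rows of $\mathcal A$ are sampled, and $h_\eta(b)$ otherwise. Likewise, a sampled entry of $\mathcal A$ gives $a/M$ or $h_\eta(a)$. By symmetry within each class, $\Psi(v)\in\mathcal P$.

The difference $a/M-h_\eta(a)$ vanishes unless $|b|>|a|$, which forces $|a|<2|w|$. It has modulus at most $1$ and sign opposite to that of $a$. The events $0<a<2|w|$ and $-2|w|<a<0$ each have probability at most $c_0|w|$. This proves the bound on $\psi_1$.

Next, $\mathbb E\,h_\eta(b)=\bar h_{2\eta}(2v_2)$. With $\tau=\max(|a|,\eta)$,

$$
b/M-\tfrac12h_\eta(a)=h_\tau(a/2+w)-h_\tau(a/2).
$$

This is a nonnegative multiple of $w$. It equals $w/|a|$ when $|a|\ge y:=\max(2|w|,\eta)$. The formula for $\psi_2$ therefore holds with

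$$
\Lambda\ge\mathbb E\big[|a|^{-1};|a|\ge y\big]\ge c_0e^{-v_1^2/2}\int_y^\infty e^{-u^2/2}\frac{du}u\ge c_0e^{-v_1^2/2}\log\frac1y . \tag{8}
$$

The second inequality uses $\cosh(uv_1)\ge1$. For the third, the integral equals $\frac12E_1(y^2/2)$, and the exponential integral satisfies $E_1(x)\ge-\gamma_E-\log x$, where Euler's constant $\gamma_E$ is less than $\log2$. ∎

The factor $\Lambda$ is unbounded as $(v,\eta)\to0$. This is what reverses the dynamics in the plane.

**Lemma 3.4.** *There are $\eta_0\in(0,1)$ and a positive definite quadratic form $W_1$ on $\mathcal P$, independent of $\beta,m,\sigma$, with the following property. If $\eta\le\eta_0$, $X\in\mathcal P$ and $0<\|X\|\le\eta_0\omega$, then $\dot W_1(X)>0$ for $f_+$ and $\dot W_1(X)<0$ for $f_-$.*

*Proof.* Since $\Psi$ is odd, the two mean fields are opposite on $\mathcal P$. It suffices to treat $f_+$. Write $X=\omega\operatorname{dg}(x_1,x_2)$. The coordinates of $\nabla f_+(X)/\omega$ are $v=Kx$, where

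$$
K=\mu I+\frac1{n_A+n_B/16}\begin{pmatrix}n_A&n_B/4\\ n_A/4&n_B/16\end{pmatrix}.
$$

Up to the positive factor $p/\omega$, the dynamics are $\dot x=-\psi(v)$. We have $\det K=\mu(1+\mu)$ and $K_{12}/2-K_{22}=\kappa$. With $\alpha=K_{21}-K_{11}/2$, this gives

$$
w=\alpha x_1-\kappa x_2,\qquad \kappa v_1=-\mu(1+\mu)x_1-K_{12}w .
$$

Let $W_1=\frac{\omega^2}2(x_1^2+w^2)$. This form is positive definite, and as a function of $X$ it does not depend on $\omega$. By Lemma 3.3, as $(x,\eta)\to0$,

$$
\begin{aligned}
x_1\dot x_1&=-x_1\psi_1=\Big(\frac{c_0\mu(1+\mu)}\kappa+o(1)\Big)x_1^2+O(|x_1w|),\\
w\dot w&=w(\kappa\psi_2-\alpha\psi_1)=\kappa\theta\Lambda w^2+O(w^2+|x_1w|).
\end{aligned}
$$

The implied constants depend only on $K$, and $\Lambda\to\infty$. Hence the sum is positive for all small $\eta$ and all small $x\ne0$. ∎

It remains to control the directions orthogonal to the plane. Define

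$$
W_2(X)=\tfrac12\|\Pi_{\mathcal D}X-\Pi_{\mathcal P}X\|^2,\qquad W_3(X)=\tfrac12\|X-\Pi_{\mathcal D}X\|^2 .
$$

**Lemma 3.5.** *For both $f_+$ and $f_-$, we have $\dot W_3<0$ outside $\mathcal D$ and $\dot W_2<0$ on $\mathcal D\setminus\mathcal P$. Moreover, if $\{\phi_i\le0\}\subset\mathcal P$ is a trap for the dynamics in $\mathcal P$, then there are arbitrarily small $c_2,c_3>0$ such that*

$$
\mathcal T(c_2,c_3)=\{X:\ \phi_i(\Pi_{\mathcal P}X)\le0\text{ for all }i,\ \ W_2(X)\le c_2,\ \ W_3(X)\le c_3\}
$$

*is a trap in $\mathbb R^{q\times d}$.*

*Proof.* Put $v=\nabla f_\pm(X)/\omega$, $Y=v+ZU$ and $\Phi=R^TD_\eta(RY)$. The component of $v$ orthogonal to $\mathcal P$ is $\mu/\omega$ times that of $X$.

*The function $W_3$.* Let $\perp$ denote the component orthogonal to $\mathcal D$. We must show that $\langle v^\perp,\Psi(v)\rangle>0$ when $v^\perp\ne0$.

Let $J$ multiply the rows and columns of a matrix by uniform random signs. The signs are independent, except that row $i$ and column $i$ share their sign when $i\in\mathcal A\cup\mathcal B$. Then $J$ is an orthogonal involution and $\mathbb EJ=\Pi_{\mathcal D}$. The matrices $RY$ and $R(JY)$ have the same singular values, so they have the same threshold $\tau$. Firm nonexpansiveness of the projection in (2) gives

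$$
\langle Y-JY,\Phi-J\Phi\rangle\ge\tau\|\Phi-J\Phi\|^2 .
$$

Averaging over $J$ and using $Y^\perp=v^\perp$, we obtain $\langle v^\perp,\Phi\rangle\ge\tau\|\Phi^\perp\|^2$.

For strictness, pick a nonzero row $u$ of $v^\perp$ and an $R$ that samples it. For some value of $Z$, the corresponding row of $Y$ equals $u$. That row of $\Phi$ is then $uT$ with $T$ positive definite. It has positive inner product with $u$, so $\Phi^\perp\ne0$. By continuity, this holds for an interval of values of $Z$.

*The function $W_2$.* Let $v\in\mathcal D$, and take $i,j$ in the same class with $v_{ii}>v_{jj}$. Then $y_i>y_j$. If both rows are sampled, (7) gives $\Phi_{ii}\ge\Phi_{jj}$. Samples containing exactly one of them form equally likely pairs $I'\cup\{i\}$ and $I'\cup\{j\}$. By (7), their contributions satisfy $h_{\tau_{I'}}(y_i)\ge h_{\tau_{I'}}(y_j)$.

These inequalities are strict when $y_i>0>y_j$, an event of positive probability. Hence $\Psi_{ii}>\Psi_{jj}$. For $v\notin\mathcal P$ it follows that

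$$
\langle v-\Pi_{\mathcal P}v,\Psi(v)\rangle=\sum_{\mathcal I\in\{\mathcal A,\mathcal B\}}\frac1{|\mathcal I|}\sum_{\substack{i,j\in\mathcal I\\ i<j}}(v_{ii}-v_{jj})(\Psi_{ii}-\Psi_{jj})>0 .
$$

*The trap.* The conditions on $\phi_i\circ\Pi_{\mathcal P}$ hold on $\mathcal T(0,0)$. By compactness, they hold for all small $c_2,c_3$. Fix such a $c_2>0$. The condition on $W_2-c_2$ holds on $\mathcal T(c_2,0)$, and therefore for all small $c_3$. The condition on $W_3-c_3$ holds for every $c_3>0$. ∎

We can now answer Question I. Write $T_\rho=\min\{k:\|X_k\|\ge\rho\}$.

**Theorem 3.6.** *Let $r\le\min(n_\ell,d)-2$, $\beta\in[0,1)$, $\sigma\ge\sqrt m/\eta_0$ and $0<\rho\le\eta_0\omega$. There is an open neighbourhood $\mathcal O\subset\mathbb R^{q\times d}$ of the saddle such that Simba on $f_-$ has the following properties for every $X_0\in\mathcal O$.*

*(a) For every covariance sufficiently close to $\Sigma_0$, including those of full rank, $\mathbb P(T_\rho\le n)\le\varepsilon_n$ for all finite $n$. In particular, for constant steps $t$,*

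$$
\mathbb P\big(T_\rho\le e^{c/(2t)}\big)\le2Ce^{-c/(2t)} .
$$

*(b) For $\Sigma_0$ and a vanishing schedule, $X_k$ converges to the saddle with probability at least $1-\varepsilon_\infty$.*

*(c) For $\Sigma_0$ and constant steps $t$, there is $C'$ such that $\mathbb P(T_\rho\le e^{C'/t})\to1$ as $t\to0$.*

*Proof.* (a) We have $\eta\le\eta_0$. Take the largest sublevel set of $W_1$ contained in the disc of radius $\rho/2$ in $\mathcal P$. By Lemma 3.4, it is a planar trap. Lemma 3.5 extends it to a trap $\mathcal T$ inside the ball of radius $3\rho/4$. Let $\mathcal O$ be the interior of $\mathcal T$. The set $\mathcal T$ remains a trap for nearby covariances, so Lemma 3.2(b) with $\epsilon=\rho/8$ gives the claim.

(b) With probability at least $1-\varepsilon_\infty$, all iterates stay in the ball of radius $\rho$. Apply Lemma 3.2(c) to $W_3$. By Lemma 3.5, the resulting maximizer lies in $\mathcal D$, so $\Omega\subset\mathcal D$. The same argument with $W_2$ gives $\Omega\subset\mathcal P$. With $W_1\circ\Pi_{\mathcal P}$ and Lemma 3.4, it gives $\Omega=\{0\}$.

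(c) For $k<T_\rho$ we have $G_k=\bar G_k+Z_kU$, where $\|\bar G_k\|\le2\rho/(1-\beta)$ and $Z_k=\sigma\sum_{i\le k}\beta^{k-i}\zeta_i$. Let $\Phi_k=R_k^TD_{\sqrt m}(R_kG_k)$. If $R_k$ samples a row of $\mathcal A$, then (3) gives

$$
Z_k\langle U,\Phi_k\rangle\ge Z_k-\sqrt m-(B+1)\|\bar G_k\| .
$$

Thus $\langle U,\Phi_k\rangle\ge\frac12$ once $Z_k\ge z_*$, for a constant $z_*>0$. Any $n=\lceil4\rho\|U\|/t\rceil$ consecutive steps of this kind force an exit.

Cut time into blocks of $2n$ steps. Call a block *forcing* if, at each of its steps, $\sigma\zeta_k\ge z_*+1$ and $R_k$ samples a row of $\mathcal A$. Blocks are forcing independently, each with probability at least $e^{-C_1/t}$ for some constant $C_1$.

With probability tending to one, one of the first $\lceil e^{2C_1/t}\rceil$ blocks is forcing. By the Gaussian tail bound, we may also assume that $|Z_k|\le1/t$ throughout these blocks. In the second half of a forcing block we then have $Z_k\ge z_*+1-\beta^n/t\ge z_*$ for small $t$. ∎

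SGD escapes quickly from the same saddle under the same noise. Its coordinate $u_k=\langle V,X_k\rangle$ obeys

$$
u_{k+1}=(1+t(1+\mu))u_k-t\sigma\langle V,U\rangle\zeta_k ,
$$

and $\langle V,U\rangle>0$. Hence it leaves any fixed ball in $O(t^{-1}\log(1/t))$ steps, with probability tending to one.

The next theorem answers Question II.

**Theorem 3.7.** *(a) Let $r,\beta,\sigma$ be as in Theorem 3.6. There is $c_1>0$, independent of $\beta,m,\sigma$, with the following property. Let $X^\circ\in\mathcal P$ satisfy $\|X^\circ\|\ge\omega$. For all $X_0$ sufficiently close to $X^\circ$ and all covariances sufficiently close to $\Sigma_0$, Simba on $f_+$ satisfies*

$$
f_+(X_k)-\min f_+\ge c_1\frac{1-\beta}{1+\beta}\sigma^2\qquad\text{for all }k\le n
$$

*with probability at least $1-\varepsilon_n$, for every $n\le\infty$.*

*(b) Let $r$, $\Sigma$ and $X_0$ be arbitrary, let $f$ be $\mu$-strongly convex, and let the schedule be vanishing. With probability at least $1-\varepsilon_\infty$,*

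$$
\limsup_k f(X_k)-\min f\le\frac{\min(q,d)}{2\mu}\Gamma^2,\qquad
\Gamma=\frac1p\Big((B+1)\sqrt{\tfrac{1-\beta}{1+\beta}\operatorname{tr}\Sigma}+(1-\beta)\sqrt m\Big).
$$

*Proof.* We begin with (b). Jensen's inequality gives $\mathbb E\|Rv\|_2\ge\|\mathbb ER^TRv\|_2=p\|v\|_2$. Together with (3), this yields

$$
\langle v,\bar\Phi(v)\rangle\ge p\|v\|_2-\sqrt m-(B+1)\mathbb E\|N\| .
$$

Since $\mathbb E\|N\|\le\sqrt{\operatorname{tr}\Sigma/(1-\beta^2)}$, we get $\dot f<0$ wherever $\|\nabla f\|_2>\Gamma$. Every sufficiently large sublevel set of $f$ is therefore a trap. By Lemma 3.2(b) and (c), with the stated probability some maximizer of $f$ over $\Omega$ has $\|\nabla f\|_2\le\Gamma$. Now use $f-\min f\le\|\nabla f\|^2/(2\mu)$.

For (a), let $w_0$ be the minimum of $W_1$ on the circle of radius $\eta_0\omega$ in $\mathcal P$. By Lemma 3.4 and the preceding paragraph,

$$
\{X\in\mathcal P:\ W_1(X)\ge w_0,\ f_+(X)\le M\}
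$$

is a planar trap for large $M$. The point $X^\circ$ then satisfies both inequalities strictly. Lemma 3.5 gives a trap $\mathcal T$ containing a neighbourhood of $X^\circ$.

On $\mathcal T$ we have $\|X\|\ge2c'\omega$, where $c'>0$ depends only on $\eta_0$ and $W_1$. Apply Lemma 3.2(b) with $\epsilon=c'\omega$, and use $f_+(X)\ge\frac\mu2\|X\|^2$. ∎

For $\Sigma_0$ and $\sigma\ge\sqrt m/\eta_0$, the two bounds agree up to a factor independent of $\beta,m,\sigma$. We finally show that the condition on $r$ cannot be weakened.

**Theorem 3.8.** *Consider Simba with $r\ge\min(n_\ell,d)-1$, or modified Simba with any $r\ge0$. Let $\beta$, $m$ and $\Sigma$ be arbitrary.*

*(a) If $f$ is strongly convex and the schedule is vanishing, then from every $X_0$ the iterates converge to the minimizer with probability at least $1-\varepsilon_\infty$.*

*(b) Let $f(X)=\frac12\langle X,HX\rangle$, where $H$ is self-adjoint, invertible and has a negative eigenvalue. For almost every $X_0$ and every $\rho>0$, there is $T$ such that constant steps $t$ give $\mathbb P(T_\rho\le\lceil T/t\rceil)\ge1-Ce^{-c/t}$.*

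*Proof.* We first show that the update $D=D(Y)$ is the projection of $Y/\sqrt m$ onto a fixed compact convex set $\mathcal C=-\mathcal C$.

If $r\ge n_*-1$, then $\max(s_i,s_{r+1},\sqrt m)=\max(s_i,\sqrt m)$ for all $i\le n_*$. Thus $D=\operatorname{clip}(Y/\sqrt m)$.

For the modified method, $D=\operatorname{clip}(Y/\tau)$ with $\tau^2=\max(\bar\lambda,m)$. Take $\mathcal C=\{E:\|E\|_2\le1,\ \|E\|^2\le r+1\}$. We have

$$
\|D\|^2=\sum_i\min(1,\lambda_i/\tau^2)=\min_{j\ge0}\Big(j+\tau^{-2}\sum_{i>j}\lambda_i\Big).
$$

By (6), this is at most $r+1$, with equality if $\tau>\sqrt m$. Hence $D\in\mathcal C$. For every $E\in\mathcal C$,

$$
\langle Y-\sqrt mD,E-D\rangle=\langle Y-\tau D,E-D\rangle+(\tau-\sqrt m)\langle D,E-D\rangle\le0,
$$

because both terms are nonpositive. This characterizes the projection.

In both cases $D$ is therefore bounded, Lipschitz, odd and monotone. Lemma 3.2 applies, and $\bar\Phi$ is monotone. By the symmetry of $N$,

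$$
\langle v,\bar\Phi(v)\rangle=\tfrac12\mathbb E\big\langle Rv,\ D(RN+Rv)-D(RN-Rv)\big\rangle .
$$

The integrand is continuous and nonnegative. It is positive when $N=0$ and $Rv\ne0$, and $0$ lies in the support of $N$. Thus $\dot f<0$ at every noncritical point.

(a) Large sublevel sets of $f$ are traps. By Lemma 3.2(b) and (c), with the stated probability $f$ attains its maximum over $\Omega$ at a critical point. Hence $\Omega$ consists of the minimizer.

(b) By LaSalle's principle, every bounded solution of $\dot x=F(x)$ tends to $0$. For any two solutions $x$ and $x'$, monotonicity of $\bar\Phi$ shows that $\langle x-x',H(x-x')\rangle$ is nonincreasing. If both solutions are bounded, this quantity tends to $0$, so it is nonnegative initially.

The Borel set of starts with bounded solutions therefore meets each line parallel to a fixed negative eigenvector at most once. By Fubini's theorem, it has measure zero. From any other start, $\|x(T)\|\ge\rho+1$ for some $T$, and Lemma 3.2(a) completes the proof. ∎

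A vector parameter has $d=1$ and always falls under Theorem 3.8. The failures above are specific to the matrix form of the method.

## 4 Numerical Example

We verify the construction by hand at the defaults $r=20$, $\beta=0.9$, $m=10^{-8}$ and $n_\ell=q/2$ of [1]. The step size must still be small, and we make no claim about its default value. Let $q,d\ge1024$ with $q$ even, and take

$$
n_A=64,\qquad n_B=960,\qquad \mu=\tfrac14,\qquad \sigma\ge0.05 .
$$

Both Hessians have condition number $5$. Moreover, $\kappa=29/124$ and $\log(1/\eta)>7$.

Given that one row of $\mathcal B$ is sampled, the number of sampled rows of $\mathcal A$ is hypergeometric with mean at least $31.96$. Hoeffding's inequality [19] gives

$$
1-\theta\le\exp(-2\cdot11.96^2/64)<0.012 .
$$

**Attraction to the saddle.** The integrands in Lemma 3.3 are Lipschitz, and at $v=0$ they are almost surely differentiable. By dominated convergence,

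$$
\psi'(0)=\begin{pmatrix}a_1&0\\-\chi/2&a_2+\chi\end{pmatrix},
$$

where

$$
a_1=\bar h_\eta'(0),\qquad a_2=\theta a_1+2(1-\theta)\bar h_{2\eta}'(0),\qquad \chi=\theta\,\mathbb E\big[|Z|^{-1};|Z|>\eta\big].
$$

Both $a_1$ and $a_2$ lie in $(0,1.012c_0]$, and (8) gives $\chi>6.9c_0$. Hence $\det(\psi'(0)K)>0$. Since $\operatorname{tr}K=1.5$,

$$
\operatorname{tr}(\psi'(0)K)=K_{11}a_1+K_{22}a_2-\kappa\chi\le(1.518-1.61)c_0<0 .
$$

Both eigenvalues of $-\psi'(0)K$ therefore have positive real part. Lyapunov's equation supplies a form $W_1$ satisfying the conclusion of Lemma 3.4 on some disc. This conclusion is the only use made of the lower bound on $\sigma$ in the proofs. Thus Theorem 3.6 holds here for all small $\rho$, and Theorem 3.7(a) holds with some positive error level.

**Uphill drift.** Let $\nabla f(X)=\omega yV$ with $0<y\le1/16$. Lemma 3.3 with $w=-y/4$ gives $\psi_1\le\frac54c_0y$ and $\psi_2\le\frac12c_0y-\frac14\theta\Lambda y$. Therefore

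$$
\langle V,\Psi(yV)\rangle=p(64\psi_1+240\psi_2)\le pc_0y\big(200-60\,\theta e^{-1/512}\log32\big)<-4pc_0y .
$$

The mean field increases $f$ at all these points. At $y=1/16$, the norm of the gradient exceeds $1/110$ of the root mean square norm of the noise. The uphill drift thus extends to a fixed fraction of the noise level, however large $\sigma$ is.

## 5 Conclusions

Under additive Gaussian noise and small steps, Simba has general guarantees of convergence on strongly convex functions and of fast escape from nondegenerate quadratic saddles exactly when $r\ge\min(n_\ell,d)-1$. For smaller ranks, a saddle can attract the iterates and a minimizer can repel them. The threshold (6) restores both guarantees without computing more eigenpairs.

Our examples do not contradict the exact-gradient theorems or the experiments of [1]. They use correlated noise and an exact truncated SVD. We have not analysed the randomized SVD, and we do not know how often such correlations occur in network training.

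## References

[1] N. Tsipinakis and P. Parpas. Simba: A scalable bilevel preconditioned gradient method for fast evasion of flat areas and saddle points. arXiv:2309.05309, 2023.

[2] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

[3] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[4] R. Murray, B. Swenson and S. Kar. Revisiting normalized gradient descent: Fast evasion of saddle points. arXiv:1711.05224, 2017.

[5] M. Staib, S. Reddi, S. Kale, S. Kumar and S. Sra. Escaping saddle points with adaptive gradient methods. arXiv:1901.09149, 2019.

[6] Y. Long, Y. Gu and Z. Xie. Dimension-free saddle-point escape in Muon. arXiv:2605.09331, 2026.

[7] C. Kang, J. Yun, B. Shin, Y. Cho and C. Yun. Uniform spectral growth under factor-wise gradient orthogonalization in low-rank matrix factorization. arXiv:2602.06385, 2026.

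[8] L. Ziyin, B. Li, J. Simon and M. Ueda. SGD can converge to local maxima. *ICLR*, 2022.

[9] S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[10] A. Koloskova, H. Hendrikx and S. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

[11] D. Jakovetić, D. Bajović, A. Sahu, S. Kar, N. Milošević and D. Stamenković. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. arXiv:2204.02593, 2022.

[12] S. Dereich, T. Do, A. Jentzen and P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

[13] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[14] A. Yukhimchuk, M. Kolar, M. Takáč and S. Choudhury. Gradient clipping beyond vector norms: A spectral approach for matrix-valued parameters. arXiv:2605.11838, 2026.

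[15] X. Chen, B. Li, L. Wang and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

[16] A. Gonon, A.-A. Muşat and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

[17] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

[18] A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[20] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of Lemma 3.2

Write $\Phi(Y,R)=R^TD(RY)$, where $D$ is bounded by $B$ and is $L_D$-Lipschitz. We use the tail bound $2e^{-u^2/(2s^2)}$ for a deviation $u$ from the mean in two standard cases [19, 20]:

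- a sum of independent variables bounded in modulus by $b_k$, with $s^2=\sum b_k^2$;
- an $s$-Lipschitz function of a standard Gaussian vector.

**One window.** Fix $\varrho,\epsilon',\delta>0$. Cut the indices into consecutive windows, ending each as soon as its steps sum to at least $\delta$. Consider a window $I=\{n,\dots,n'-1\}$ with step sum $\Delta$. Call it *accurate* if $\Delta\le2\delta$ and

$$
\|\nabla f(X_n)\|\le\varrho\quad\Longrightarrow\quad\|X_{n'}-X_n-\Delta F(X_n)\|\le\epsilon'\Delta .
$$

We claim that, for every sufficiently small $\delta$, the window is accurate with probability at least $1-Ce^{-c/t_n}$. By enlarging $C$, we may assume that $t_n$ is small. In particular, $\Delta\le2\delta$.

Suppose that $\|\nabla f(X_n)\|\le\varrho$. Put $v=\nabla f(X_n)/(1-\beta)$ and $N_k=\sum_{i\le k}\beta^{k-i}\xi_i$. For $k\in I$,

$$
G_k-N_k-v=\sum_{i=0}^k\beta^{k-i}\big(\nabla f(X_i)-\nabla f(X_n)\big)-\beta^{k+1}v .
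$$

We have $\|X_i-X_n\|\le2B\delta$ for $i\in I$, and $\|X_i-X_n\|\le B(n-i)$ for $i<n$. The right side therefore has norm $O(\delta+\beta^{k-n})$.

Also, $N$ has the law of $N_k+\beta^{k+1}N'$, where $N'$ is an independent copy of $N$. Hence $\|\mathbb E\Phi(u+N_k,R_k)-\bar\Phi(u)\|=O(\beta^{k+1})$, uniformly over deterministic $u$. With $S(u)=\sum_{k\in I}t_k\Phi(u+N_k,R_k)$, we obtain

$$
\|X_{n'}-X_n-\Delta F(X_n)\|\le C_2(\delta\Delta+t_n)+\sup_{\|u\|\le\varrho/(1-\beta)}\|S(u)-\mathbb ES(u)\|,
$$

where $C_2$ is independent of $\delta$ and of the schedule. The first term is at most $\epsilon'\Delta/2$ if $\delta$, and then $t_n$, is small.

The map $S-\mathbb ES$ is $2L_D\Delta$-Lipschitz. It therefore suffices to bound each of its entries by a fixed small multiple of $\delta$ on a fixed finite net of points $u$. Note that $\sum_It_k^2\le2\delta t_n$.

Conditionally on the noise, an entry of $S(u)$ is a sum of independent variables bounded by $Bt_k$. Its conditional mean is a function of the standard Gaussian vectors that generate the $\xi_i$. By the Cauchy–Schwarz and Young inequalities, this function has Lipschitz constant at most

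$$
\frac{L_D\|\Sigma^{1/2}\|_2}{1-\beta}\sqrt{2\delta t_n}.
$$

The two tail bounds and a union bound over the net and the entries prove the claim.

**Part (a).** At most $T/\delta+2$ windows are involved. The iterates stay in a fixed bounded set, which determines $\varrho$. If all these windows are accurate, their endpoints form an Euler scheme for the bounded Lipschitz field $F$, with steps at most $2\delta$ and error $\epsilon'$ per unit time. The discrete Gronwall inequality bounds the total error by $C_T(\epsilon'+\delta)$. This is at most $\epsilon$ for suitable $\epsilon'$ and $\delta$.

**Part (b).** Let $W$ have Lipschitz gradient. Fix a compact set and take $\varrho$ to bound $\|\nabla f\|$ on it. On an accurate window starting in this set,

$$
W(X_{n'})\le W(X_n)+\Delta\big(\dot W(X_n)+O(\epsilon'+\delta)\big), \tag{9}
$$

and $W$ varies by $O(\delta)$ within the window.

By compactness, there is $\gamma>0$ such that $\dot\phi_i\le-\gamma$ on $\mathcal T\cap\{\phi_i\ge-\gamma\}$ for every $i$. Take $\epsilon'$ and $\delta$ small, and consider an accurate window starting in $\mathcal T$. If $\phi_i\ge-\gamma$ at its start, then $\phi_i$ decreases by (9). Otherwise $\phi_i$ stays negative. The window therefore ends in $\mathcal T$, and its iterates lie within $2B\delta\le\epsilon$ of $\mathcal T$. A union bound over the windows that start by the given horizon proves (b).

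**Part (c).** For a vanishing schedule, $\sum_ke^{-c/t_k}<\infty$ for every $c>0$. By the Borel–Cantelli lemma, almost surely all late windows are accurate, for each admissible rational triple $(\varrho,\epsilon',\delta)$.

Suppose that the iterates are bounded and that $\dot W<0$ at every maximizer of $W$ over $\Omega$. Put $w_*=\max_\Omega W=\limsup_kW(X_k)$. By compactness, there is $\gamma>0$ such that $\dot W(X)\le-\gamma$ whenever $\operatorname{dist}(X,\Omega)\le\gamma$ and $W(X)\ge w_*-\gamma$.

Take $\varrho$ large and $\epsilon',\delta$ small. By (9), a late window starting with $W\ge w_*-\gamma$ decreases $W$ by at least $\gamma\delta/2$. Within any late window, $W$ varies by at most $\gamma/4$. Hence eventually $W(X_k)\le w_*-\gamma/2$, which contradicts the definition of $w_*$. ∎
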